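\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\T}{^{\intercal}}
\newcommand{\F}{_{\rm F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{hypothesis}{Hypothesis W}
\newtheorem*{algorithm}{Algorithm}

\begin{document}

\title{Conditional optimality of message passing\\ for spiked matrix models with structured noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rank-one signal with bounded i.i.d.\ entries is observed through additive noise drawn from a trace ensemble. The replica method describes this problem by two scalar equations, whose least informative solution gives the error of the best known efficient algorithms. We prove that improving on this solution is at least as hard as a Gaussian detection problem below its spectral threshold. We allow any real-analytic potential for which the noise has no outliers, and we exclude only the critical values of the parameters. Every estimator that beats the solution in time $e^{o(N)}$ then yields a non-uniform test, running in time $e^{o(N)}$, for a negatively spiked Wishart model whose spike has independent centred entries with known laws. The reduction is unconditional. If the detection problem needs exponential time, as low-degree calculations predict, then the replica solution bounds the error of all subexponential algorithms. Message passing attains the bound when the prior has non-zero mean or the data have at most one outlier. The same reduction applies to linear regression with a rotationally invariant design.
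\end{abstract}

\maketitle

\section{Introduction}

How accurately can an efficient algorithm recover a low-rank signal from correlated noise? We study this question for the estimation of $xx\T$ from
\begin{equation}\label{eq:model}
Y=\frac{\lambda}{N}xx\T+Z,
\end{equation}
where $x\in\R^N$ has i.i.d.\ entries and $Z$ is rotationally invariant. The eigenvalues and eigenvectors of $Y$ are well understood \cite{BBP,BGN}. Estimators that also use the prior can do better than spectral ones, and the best known among them are of approximate message passing (AMP) type.

For Gaussian noise there is much evidence that AMP cannot be improved efficiently. It is optimal among first-order methods \cite{CMW} and among polynomials of constant degree \cite{MW}. The latter statement has been extended to growing degree \cite{Li}, and to degree $o(N)$ under a stability condition \cite{FJSW}. Each of these results concerns a restricted class of estimators. Average-case reductions concern all algorithms, but those available for spiked models \cite{BR,BB,BH} locate thresholds up to logarithmic or constant factors. They do not identify the value of the optimal error.

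Less is known for structured noise. Barbier, Camilli, Mondelli and S\'aenz \cite{BCMS} found that, for low-degree polynomial potentials, the data must be pre-processed before AMP is applied. Barbier, Camilli, Mondelli and Xu \cite{BCMX} treated general trace ensembles by the replica method. They obtained the pre-processing function $J$ in closed form and reduced the problem to two scalar equations. They also observed that a suitably tuned Gaussian model has the same fixed point. Dudeja, Liu and Ma \cite{DLM} constructed an AMP algorithm governed by these equations, and proved that it is optimal in a class of iterative methods with a fixed number of iterations. Rectangular analogues of the predictions appear in \cite{Rect}.

When the scalar equations have several solutions, AMP stops at the least informative one, although the Bayes estimator may do much better. The results above leave open whether a different kind of algorithm could exploit the correlations of the noise to go further. We show that such an algorithm would also solve a basic problem with Gaussian data, in a regime where that problem is predicted to be hard.

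\subsection{Our contributions}
\begin{itemize}
\item[\emph{i)}] Under assumptions (A1)--(A4) below, we reduce detection in a negatively spiked Wishart model, below its spectral threshold, to the task of improving by any constant on the least informative solution of the equations of \cite{BCMX}. The reduction is non-uniform and takes time $e^{o(N)}$.
\begin{itemize}
\item[\emph{i-a)}] If the detection problem needs exponential time (Hypothesis W), that solution bounds the error of every subexponential algorithm. This holds on both sides of the spectral transition of $Y$, and the noise spectrum may have several components.
\item[\emph{i-b)}] The bound is attained in polynomial time if the prior has non-zero mean or $Y$ has at most one outlier.
\end{itemize}
\item[\emph{ii)}] The proof gives an operational form of Gaussian equivalence. The part of the signal that AMP leaves unexplained has approximately Gaussian coordinates in the eigenbasis of $Y$, and their variances are given by the function $H$ of \cite{BCMX}. We show that such an eigenbasis can be produced from Wishart samples whenever the fixed point is strictly stable.
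\item[\emph{iii)}] The same argument gives the conditional optimality of vector AMP \cite{MaPing,RSF,Takeuchi} for linear regression with a rotationally invariant design.
\end{itemize}
Hypothesis W strengthens a conjecture of Bandeira, Kunisky and Wein \cite{BKW}. We do not prove it, but the Appendix verifies its low-degree counterpart up to degree proportional to $N$. The idea of placing the kernel of a Wishart matrix in the eigenbasis of another matrix also comes from \cite{BKW}, where it is used to prove hardness of certification. Here the construction must reproduce a prescribed planted model, for a signal whose coordinates have unequal variances.

\section{Setting}

Fix $\lambda>0$, and let $Z$ be independent of $x$, with density proportional to $\exp(-\frac N2\Tr V(Z))$ on real symmetric matrices. We assume:
\begin{itemize}
\item[(A1)] The prior $P_X$ is supported in $[-M,M]$, has unit second moment, and is not a point mass.
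\item[(A2)] $V$ is real analytic on $\R$ and $\liminf_{|t|\to\infty}V(t)/\log|t|>2$. The spectral distribution of $Z$ then converges to a compactly supported law $\rho$. We require that the largest distance from an eigenvalue of $Z$ to ${\rm supp}\,\rho$ tend to zero in probability.
\end{itemize}
The last requirement holds, for instance, in the setting of \cite{BMP}. Let $D\sim\rho$ and $g(z)=\E(z-D)^{-1}$. The pre-processing function of \cite{BCMX} is
\[
J(t)=\lambda V'(t)-\lambda^2p(t),\qquad p(t)=\E\frac{V'(t)-V'(D)}{t-D},
\]
and we put $\varphi=1-J$. The equilibrium equation $g^2-V'g+p=0$ shows that $g$ has continuous boundary values, and that $\varphi(t)=|1-\lambda g(t+i0)|^2$ on ${\rm supp}\,\rho$; see also \cite{BCMX,DLM}. The next assumption excludes finitely many values of $\lambda$.
\begin{itemize}
\item[(A3)] $\varphi>0$ on ${\rm supp}\,\rho$.
\end{itemize}
The function $1-\lambda g$ then has finitely many zeros $t_1,\dots,t_j$, all real, simple and outside the support. They are the limits of the outliers of $Y$. The spectral measure of $Y$ in the direction $x$ has limiting Stieltjes transform $g/(1-\lambda g)$, by the Sherman--Morrison formula. By Stieltjes inversion, its limit is
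\begin{equation}\label{eq:rhostar}
\rho^\star=\frac{\rho}{\varphi}+\sum_{i\le j}\theta_i\delta_{t_i},\qquad \theta:=\sum_{i\le j}\theta_i=1-\E\frac1{\varphi(D)} .
\end{equation}

\emph{The fixed point.} Consider the scalar channel $h=aX+\sqrt a\,G$, with $X\sim P_X$ and $G\sim\cN(0,1)$. Let $\eta_a(h)$ be its posterior mean and ${\rm mmse}(a)$ its mean posterior variance. Starting from $\hat m_0=0$, define
\begin{equation}\label{eq:SE}
v_t={\rm mmse}(\hat m_t),\quad b_t=\frac1{v_t}-1-\hat m_t,\quad v'_t=\E\frac1{\varphi(D)+b_t},\quad \hat m_{t+1}=\frac1{v'_t}-1-b_t .
\end{equation}
The maps $\hat m_t\mapsto b_t$ and $b_t\mapsto\hat m_{t+1}$ are non-negative and non-decreasing, and the second is bounded by $\E\varphi(D)$. Hence $\hat m_t$ increases to the smallest fixed point $\hat m_*$. Write $b_*=\lim b_t$, $v=\lim v_t=\lim v_t'$, $m_*=1-v$, and
\[
H(t)=\frac1{\varphi(t)+b_*}=\Big(\frac1{1-m_*}-\hat m_*-J(t)\Big)^{-1}.
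\]
Then $m_*=1-{\rm mmse}(\hat m_*)$ and $\E H(D)=1-m_*$. These are the replica equations of \cite{BCMX}, where the second is written $\hat m_*=-\mathcal R_{J(Z)}(1-m_*)$.

Let $\sigma^2(h)=\Var(X\mid h)$ in the channel with $a=\hat m_*$. The slope of $\hat m_t\mapsto\hat m_{t+1}$ at $\hat m_*$ is
\[
\chi=\Big(\frac{\E\sigma^4(h)}{v^2}-1\Big)\Big(\frac{\E H(D)^2}{v^2}-1\Big).
\]
If $\hat m_*=0$ then $\chi=0$, and otherwise $\chi\le1$ by minimality. We exclude the case of tangency.
\begin{itemize}
\item[(A4)] $\chi<1$.
\end{itemize}

\emph{The Gaussian problem.} A \emph{labelled prior} is the law of a real pair $(S,h)$ with $S$ bounded, $\E[S\mid h]=0$ and $\E S^2=1$. Put $\kappa=\E[\E[S^2\mid h]^2]\ge1$. Draw $N$ i.i.d.\ pairs $(s_i,h_i)$ and let $u=s/|s|$. One observes the labels $h_i$ and $n=\lceil N/\gamma\rceil$ independent samples, all from $\cN(0,I)$ or all from $\cN(0,I+\beta uu\T)$. \emph{Strong detection} means deciding between the two cases with error probability tending to zero.

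Algorithms are randomized and non-uniform. They use exact real arithmetic, Gaussian random numbers, spectral decompositions, evaluations of the scalar functions above, and advice of polynomial size that does not depend on the input.

\begin{hypothesis}
For every labelled prior, every $\beta\in(-1,0)$ and every $\gamma>\kappa$, no algorithm with running time $e^{o(N)}$ achieves strong detection along an infinite sequence of dimensions $N$.
\end{hypothesis}

Without labels, $\kappa=1$ and the spectral threshold is $\beta^2=\gamma$. Hardness for polynomial time in that case is the conjecture of \cite{BKW}. Hypothesis W is stronger in that it allows labels, advice and subexponential time.

\section{Computational limits through a reduction}

\begin{result}[Spiked matrices]\label{res:main}
Assume (A1)--(A4).
\begin{itemize}
\item[(a)] There are a labelled prior and parameters $\beta\in(-1,0)$, $\gamma>\kappa$, depending only on $(P_X,V,\lambda)$, with the following property. Let $\delta>0$. Suppose that an estimator $\widehat M(Y)$ runs in time $e^{o(N)}$ and that, along a sequence of dimensions,
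\begin{equation}\label{eq:beat}
\mathbb P\Big(N^{-2}\|xx\T-\widehat M(Y)\|\F^2\le1-m_*^2-\delta\Big)\ge\delta .
\end{equation}
Then strong detection is possible in time $e^{o(N)}$ along that sequence. If $\E X=0$ and $\theta=0$, there are no labels and $S\sim P_X$.
\item[(b)] Under Hypothesis W, every estimator with running time $e^{o(N)}$ satisfies
\[
\liminf_{N\to\infty}N^{-2}\,\E\|xx\T-\widehat M(Y)\|\F^2\ge1-m_*^2 .
\]
\item[(c)] If $\E X\neq0$ or $j\le1$, then for every $\delta>0$ a polynomial-time estimator has limiting error at most $1-m_*^2+\delta$.
\end{itemize}
\end{result}

Part (b) follows from (a) by Markov's inequality. Part (c) is in substance due to \cite{DLM}. We include its short proof because it comes out of the same construction.

\begin{result}[Linear regression]\label{res:lin}
Suppose that one observes $A$ and $Ax+z$, where $A$, $x$, $z$ are independent, $z$ is standard Gaussian, and $A$ is right-rotationally invariant with $O(N)$ rows. Assume that, in probability, the spectral distribution of $A\T A$ converges to a compactly supported law $\rho$ and all its eigenvalues approach ${\rm supp}\,\rho$. Define $m_*$ and $\chi$ as above with $\varphi(t)=1+t$, and assume (A1) and (A4). Then the reduction in (a) and the bound in (b) hold for the loss $|x-\hat x|^2/N$, with $1-m_*$ in place of $1-m_*^2$. This value is approached in polynomial time.
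\end{result}

This section replaces the data by an eigenbasis in which the signal has Gaussian coordinates, and then removes what AMP explains. Section~\ref{sec:gauss} produces the remaining problem from Wishart samples. Section~\ref{sec:test} absorbs the errors of these steps and builds the test.

\subsection{Frames}

For random vectors, $a\approx a'$ means that $|a-a'|/\sqrt N\to0$ in probability. For orthogonal matrices, $O\approx O'$ means that $\|O-O'\|\F\to0$ in probability, with no normalization. Both refer to a suitable coupling. The norm $\|\cdot\|$ is the operator norm.

A \emph{frame for $x$ with coordinates $\cN(\bar w,C)$} is a random orthogonal matrix obtained by drawing $w\sim\cN(\bar w,C)$, and then $O$ uniformly subject to $Ow/|w|=x/|x|$. The spectrum of $C$ will always lie in a fixed compact subset of $(0,\infty)$.

\begin{lemma}\label{lem:move}
If $E_1,E_2\in\R^{N\times d}$ have orthonormal columns, there is an orthogonal $R$ with $RE_1=E_2$ and $\|R-I\|\F\le\sqrt2\|E_1-E_2\|\F$. Consequently, if $O_i$ is uniform subject to $O_iE_i'=E_i$ for $i=1,2$, there is a coupling with $\|O_1-O_2\|\F\le\sqrt2(\|E_1-E_2\|\F+\|E_1'-E_2'\|\F)$.
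\end{lemma}
\begin{proof}
Map the orthogonal complements onto each other by rotating through the principal angles $\vartheta_i$. This contributes $2\sum_i(1-\cos\vartheta_i)\le\|E_1-E_2\|\F^2$ to $\|R-I\|\F^2$. For the coupling, take $O_2=RO_1R'^{\intercal}$, where $R'E_1'=E_2'$.
\end{proof}

We use three transport inequalities. Let $\KL$ be the relative entropy of a law with respect to a reference law. If the reference is Gaussian with covariance $C$, then $W_2^2\le2\|C\|\KL$ \cite{Talagrand}. If it is a product of $N$ laws, there is a coupling with mean Hamming distance at most $\sqrt{N\KL/2}$ \cite{Marton}. If it is Haar measure on $SO(N)$, then $W_2^2\le({\rm const}/N)\KL$ in the Frobenius metric; this follows from the logarithmic Sobolev inequality \cite{Meckes} and \cite{OV}.

\begin{lemma}\label{lem:transport}
Let $x$ be deterministic and non-zero, or i.i.d.\ from $P_X$. Let $Q$ be the law of $(x,O)$, where $O$ is a frame for $x$ conditioned on the value of $\det O$. If $\KL(P\|Q)=o(N)$, then $(x,O)\sim P$ and $(x',O')\sim Q$ can be coupled with $x\approx x'$ and $O\approx O'$.
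\end{lemma}
\begin{proof}
Apply the chain rule to $x$, to $\omega=O\T x/|x|$ given $x$, and to $O$ given $(x,\omega)$. Each term is $o(N)$. Marton's inequality gives $x'\approx x$.

Attach to $\omega$ a radius drawn from the conditional law of $|w|$ given $w/|w|=\omega$. This leaves the second term unchanged. Talagrand's inequality, applied given $x$, yields a direction $\omega'$ with the law of $w/|w|$, independent of $(x,x')$, such that $|\omega-\omega'|\to0$.

Given $x$, $\omega$ and the determinant, the admissible matrices form an isometric copy of $SO(N-1)$. So $O\approx O''$, with $O''$ uniform on this set. Lemma~\ref{lem:move} moves the constraint from $(x,\omega)$ to $(x',\omega')$. Rotations close to $I$ preserve the determinant.
\end{proof}

\subsection{Gaussian coordinates in the eigenbasis}

Write $Y=O\diag(y)O\T$. The function $g_N(z)=x\T(z-Z)^{-1}x/N$ converges to $g$, locally uniformly off the support. The eigenvalues of $Y$ away from the support are the zeros of $1-\lambda g_N$. Hence, with probability tending to one, $y$ is \emph{typical}: up to errors that vanish at a fixed slow rate, its empirical law is $\rho$, one eigenvalue lies at each $t_i$, and all the others lie in the support.

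We list the outliers first and orient their eigenvectors so that $(O\T x)_i\ge0$. The other eigenvectors receive random signs. For typical $y$ define
\[
\bar w_i=\sqrt{\theta_iN},\ \ \varphi_i=\varphi(y_N)\quad(i\le j),\qquad \bar w_i=0,\ \ \varphi_i=\varphi(y_i)\quad(i>j).
\]
An \emph{ideal frame} is a frame for $x$ with coordinates $\cN(\bar w,\diag(\varphi_i)^{-1})$.

\begin{lemma}\label{lem:ideal}
Let $\mathcal S_N$ be events for $(x,y,O)$ whose probabilities are bounded away from zero. There are deterministic typical spectra $y$ and signs $\iota$ with the following property. If $x$ is i.i.d.\ and $O^\circ$ is an ideal frame conditioned on $\det O^\circ=\iota$, then there are $x'\approx x$ and $O'\approx O^\circ$ with $(x',y,O')\in\mathcal S_N$.
\end{lemma}
\begin{proof}
Let $\omega=O\T x/|x|$, and let $w$ be $\omega$ times an independent $\chi_N$ variable. Call $P$ the law of $(x,y,w,O)$. Define a second law $Q$ as follows: $x$ and $y$ are independent with their marginals under $P$, and $O$ is an ideal frame with coordinate vector $w$. For atypical $y$, take $w$ standard Gaussian. The conditional law of $O$ given the other variables is the same under $P$ and $Q$. For typical $y$ and $w_1,\dots,w_j>0$,
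\begin{equation}\label{eq:ratio}
\log\frac{dP}{dQ}=c(y)-\frac N2\Big[\Tr V\big(\diag(y)-\lambda_N\omega\omega\T\big)-\Tr V(\diag(y))\Big]-\frac{|w|^2}2+\frac12\sum_i\varphi_i(w_i-\bar w_i)^2,
\end{equation}
where $\lambda_N=\lambda|x|^2/N$ and $c(y)$ depends on $y$ alone.

Under both laws, $\lambda_N\to\lambda$, $|w|^2/N\to1$, $\omega_i\to\sqrt{\theta_i}$ for $i\le j$, and $\pi_0:=\sum_i\omega_i^2\delta_{y_i}\to\rho^\star$. Under $P$ this is \eqref{eq:rhostar}, and under $Q$ it is the law of large numbers. The bracket in \eqref{eq:ratio} equals $-\int_0^{\lambda_N}\!\int V'\,d\pi_t\,dt$, where $\pi_t$ is the spectral measure of $\diag(y)-t\omega\omega\T$ in the direction $\omega$. If $G_0$ is the Stieltjes transform of $\pi_0$, that of $\pi_t$ is $G_0/(1+tG_0)$. The supports are bounded, so the bracket has the same deterministic limit under both laws. The same holds for the last two terms of \eqref{eq:ratio} divided by $N$.

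Thus $\log dP/dQ=c'(y)+o(N)$ in probability, under $P$ and under $Q$. Markov's inequality under $Q$ gives $c'(y)\le o(N)$ with high probability. Since $y$ has the same law under $P$, we get $dP/dQ\le e^{o(N)}$ with high $P$-probability. Hence $Q(\mathcal S_N,\ y\text{ typical})\ge e^{-o(N)}$. Choose a typical $y$ and a sign $\iota$ with $Q(\mathcal S_N\mid y,\det O=\iota)\ge e^{-o(N)}$. Conditioning further on $\mathcal S_N$ costs relative entropy $o(N)$, and Lemma~\ref{lem:transport} applies.
\end{proof}

We also record a smoothness property. Let $L$ be the density of $O$ given $(x,y)$ with respect to Haar measure. On a bounded spectral range, $\Tr V$ is Lipschitz in the nuclear norm. So there are constants $C_1,\epsilon_1>0$ such that, with probability tending to one, the triple $(x,y,O)$ satisfies
\begin{equation}\label{eq:smooth}
L(O)\le e^{C_1N\|O-O_1\|}L(O_1)\qquad\text{for all orthogonal $O_1$ with }\|O-O_1\|\le\epsilon_1 .
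\end{equation}

\subsection{Removing what message passing explains}

Fix typical spectra $y$. From now on we use only that $|\bar w|^2/N\to1-\E[1/\varphi(D)]$, and that the $\varphi_i$ have limiting law $\varphi(D)$ and approach its support.

Let $w\sim\cN(\bar w,\diag(\varphi_i)^{-1})$, and let $W,W'$ be standard Brownian motions in $\R^N$. Take $x,w,W,W'$ independent. Define $f_0=0$ and
\begin{equation}\label{eq:messages}
\begin{aligned}
h_t&=\hat m_tx+W_{\hat m_t}, &\quad \mu_t&=\eta_{\hat m_t}(h_t), &\quad e_t&=\mu_t/v_t-h_t,\\
k_t&=b_tw+W'_{b_t}, & (\nu_t)_i&=\frac{\varphi_i\bar w_i+(k_t)_i}{\varphi_i+b_t}, & f_{t+1}&=\nu_t/v_t'-k_t .
\end{aligned}
\end{equation}
Thus $\mu_t=\E[x\mid h_0,\dots,h_t]$ and $\nu_t=\E[w\mid k_0,\dots,k_t]$. Write $h_*,\mu_*,k_*,\nu_*$ for the same vectors at $(\hat m_*,b_*)$. The next lemma is the conditioning argument of \cite{Bolthausen,RSF,Takeuchi}, stated as a coupling.

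\begin{lemma}\label{lem:SE}
For fixed $t$, an ideal frame $O$ with coordinate vector $w$ can be constructed so that $Ow\approx x$, and $Of_l\approx h_l$, $Ok_l\approx e_l$ for $l\le t$. Given $(x,w,W,W')$, it is uniform subject to the values of $O\T$ on ${\rm span}(x,h_l,e_l:l\le t)$.
\end{lemma}
\begin{proof}
Write $\langle a,a'\rangle=\lim a\T a'/N$. The tower property and the independence of Brownian increments give, for $l\le l'$,
\[
\langle x,e_l\rangle=b_l,\quad \langle h_l,e_{l'}\rangle=\hat m_lb_{l'},\quad \langle h_{l'},e_l\rangle=\hat m_{l'}b_l,\quad \langle e_l,e_{l'}\rangle=b_l(1+b_{l'}).
\]
Therefore $x$, the increments of $h_l-\hat m_lx$ and the increments of $e_l-b_lx$ are asymptotically orthogonal. Their normalized squared norms are $1$, $\hat m_l-\hat m_{l-1}$ and $b_l-b_{l-1}$, where quantities with index $-1$ vanish. The same calculation gives the same Gram matrix for $w$ and the increments of $f_l-\hat m_lw$ and $k_l-b_lw$.

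Reveal $O$ in the order $Ow,\ O\T e_0,\ Of_1,\ O\T e_1,\dots,O\T e_t$, skipping increments of zero variance. The part of $e_l$ orthogonal to the revealed subspace is, up to $o(\sqrt N)$, the increment of $e_l-b_lx$. Its image under $O\T$ has a uniform direction in the unrevealed subspace, which has bounded codimension. We realize this direction as that of the projection of $W'_{b_l}-W'_{b_{l-1}}$, which is independent of the past. By induction $O\T e_l\approx k_l$. The step for $Of_l$ uses $W_{\hat m_l}-W_{\hat m_{l-1}}$ in the same way. The unrevealed part of $O$ remains Haar distributed.
\end{proof}

Let $r=x-\mu_*$ and $H_N=\diag(\varphi_i+b_*)^{-1}$. A \emph{residual frame} is a frame with coordinates $\cN(0,H_N)$.

\begin{proposition}\label{prop:residual}
Suppose that $\widetilde O\approx O^{\rm res}$, where $O^{\rm res}$ is, given $(x,h_*)$, a residual frame for $r$. From $h_*$ and $\widetilde O$ alone one can generate, in polynomial time, a matrix $\widehat O\approx O^\circ$, where $O^\circ$ is an ideal frame for $x$.
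\end{proposition}
\begin{proof}
Fix $t$. Sample $h_0,\dots,h_t$ given $h_*$ by a Brownian bridge, which does not require $x$, and compute the $e_l$. Independently sample $(k_0,\dots,k_t,k_*)$ from its marginal law, and compute the $f_l$ and $\nu_*$. The lists $(h_l,e_l)_{l\le t}$ and $(f_l,k_l)_{l\le t}$ have the same limiting Gram matrix. Discard the entries that are dependent in the limit, and orthonormalize the two lists into $E,E'\in\R^{N\times d}$. Let $R$ be the product of the $d$ successive Householder reflections that send the columns of $\widetilde OE'$ to those of $E$. Set $\widehat O=R\widetilde O$.

Assume first that $\widetilde O=O^{\rm res}$, with coordinate vector $r'\sim\cN(0,H_N)$. The posterior of $w$ given the $k$'s is $\cN(\nu_*,H_N)$. So $w:=\nu_*+r'$ has the joint law with the other variables required in \eqref{eq:messages}. Both $|r|^2/N$ and $|r'|^2/N$ tend to $v$.

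The vector $r$ is asymptotically orthogonal to $E$, and $r'$ to $E'$. Since $\widetilde O$ is Haar distributed off one direction, the columns of $(E,\widetilde OE',r/|r|)$ are asymptotically orthonormal. Hence $Rr\approx r$, so that $\widehat O\T E=E'$ and $\widehat O\T r\approx r'$. Given the sampled vectors, the law of $\widehat O$ is invariant under left multiplication by orthogonal matrices that fix $E$ and $r$. Thus $\widehat O$ is uniform subject to the values of $\widehat O\T$ on $E$ and $r$.

Compare with the frame $O$ of Lemma~\ref{lem:SE}. It is uniform subject to the values of $O\T$ on $E$ and on $x-\mu_t$. These satisfy $\|O\T E-E'\|\F\to0$ and, since $\mu_t=v_t(e_t+h_t)$,
\[
O\T(x-\mu_t)\approx w-v_t(k_t+f_t).
\]
As $t\to\infty$, we have $\mu_t\to\mu_*$ and $v_t(k_t+f_t)\to\nu_*$ in normalized mean square. Lemma~\ref{lem:move} couples $O$ and $\widehat O$ within $\delta_t+o(1)$, where $\delta_t\to0$.

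Each reflection exchanges two asymptotically orthogonal unit vectors. So $R$ is Lipschitz in $\widetilde O$ near $O^{\rm res}$, and the conclusion persists for $\widetilde O\approx O^{\rm res}$. Finally, let $t$ grow slowly enough with $N$.
\end{proof}

\section{Relation to a Gaussian model}\label{sec:gauss}

It remains to produce a residual frame for $r$. The entries of $r$ have unequal known variances $\sigma^2(h_i)$. A Wishart model with spike $r$ and a small kernel would therefore be easy. We rescale $r$ so that the variances are nearly equal, and undo the rescaling inside the reduction.

\subsection{Rescaling}

Suppose $\hat m_*>0$. Divide the real line into $K$ intervals of equal probability under the law of $h$. Let $\bar\sigma^2(h)$ be the conditional mean of $\sigma^2$ on the interval containing $h$. Our labelled prior is
\begin{equation}\label{eq:prior}
S=\frac{X-\eta_{\hat m_*}(h)}{\bar\sigma(h)} .
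\end{equation}
If $\hat m_*=0$ we take $K=1$ and $\bar\sigma^2=v$, so that $\kappa=1$.

\begin{lemma}\label{lem:cells}
If $\hat m_*>0$, then $\kappa=1+o(1/K)$ as $K\to\infty$.
\end{lemma}
\begin{proof}
The quantity $K(\kappa-1)$ is the sum over the intervals of $\Var(\sigma^2\mid\text{interval})/\bar\sigma^4$. The derivative of $\sigma^2(h)$ is the third central posterior moment, so $\log\sigma^2$ is $2M$-Lipschitz. An interval of length $\ell\le1$ therefore contributes $O(\ell^2)$.

The density of $h$ is positive, and its logarithmic derivative is $\eta_{\hat m_*}(h)-h/\hat m_*$. Given a large $\Gamma$, both tails thus have hazard rate at least $\Gamma$ outside a compact set. The intervals that meet this set have length $O(1/K)$, and together they contribute $O(1/K)$. Outside it, the $i$th bounded interval from either end has length at most $\Gamma^{-1}\log(1+1/i)$. In each unbounded interval, the distance to the endpoint is stochastically smaller than an exponential variable of rate $\Gamma$. The tails contribute $O(\Gamma^{-2})$ in total. Let $K\to\infty$ and then $\Gamma\to\infty$.
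\end{proof}

Write $r=\Lambda s$, with $\Lambda=\diag(\bar\sigma(h_i))$. The intervals divide the coordinates into $K$ \emph{cells} of sizes $N_a$. Subscripts $a,b$ denote the corresponding blocks. We condition on $(x,h_*)$. By the law of large numbers we may assume that $N_a/N\to1/K$ and $|s_a|^2/N\to1/K$. The block-diagonal group $\cG=\prod_aO(N_a)$ commutes with $\Lambda$.

\subsection{The role of stability}

The next lemma describes a residual frame in the reverse order: first the frame, then the vector. This is the only place where (A4) is used.

\begin{lemma}\label{lem:cov}
Let $O$ be Haar distributed, let $B=OH_N^{-1}O\T$, and define
\[
\Sigma^{-1}=I+\Lambda(B-v^{-1}I)\Lambda .
\]
There are $c,C>0$, independent of $K$, such that with high probability
\begin{equation}\label{eq:good}
cI\preceq\Sigma\preceq CI,\qquad \Tr\Sigma_{aa}=N/K+o(N)\quad\text{for all }a .
\end{equation}
Condition $O$ on this event and draw $\xi\sim\cN(0,\Sigma)$. Then $O\approx O'$, where $O'$ is, given $\xi$, a residual frame for $\Lambda\xi$.
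\end{lemma}
\begin{proof}
Let $G_1(\omega)=\E(\bar\sigma^{-2}-\omega)^{-1}$ and $G_2(\omega)=\E(H(D)^{-1}-\omega)^{-1}$. Both increase on a neighbourhood of $(-\infty,0]$, and $G_1(0)=G_2(0)=v$. Let $\omega_1(q),\omega_2(q)$ be their inverses, and put $z(q)=\omega_1+\omega_2+1/q$. Then
\[
q^2z'(q)=\frac{G_1^2}{G_1'}(\omega_1)+\frac{G_2^2}{G_2'}(\omega_2)-1 .
\]
By Cauchy--Schwarz, $G_iG_i''\ge2G_i'^2$, so the right side is non-increasing in $q$. At $q=v$ it is at least $v^2/\E\sigma^4+v^2/\E H^2-1$, which is positive by (A4). The derivatives of $G_1$ near $0$ are bounded uniformly in $K$, because $\bar\sigma\le M$. Hence $z$ has an analytic inverse $q(z)$ on $(-\infty,v^{-1}+2\delta_0)$, with $\delta_0>0$ independent of $K$.

The limiting spectral law of $\Lambda^{-2}+B$ is a free convolution. By additivity of the R-transform, $q(z)=\lim N^{-1}\Tr(\Lambda^{-2}+B-z)^{-1}$ near $-\infty$. A Stieltjes transform cannot be continued analytically, with real values, through the lower edge of the support. That edge is therefore at least $v^{-1}+2\delta_0$. Neither summand has outliers, so by strong asymptotic freeness \cite{CM} the sum has none. Thus $\Sigma^{-1}\succeq\delta_0\Lambda^2$ with high probability. Also $\Sigma^{-1}\succeq I-\Lambda^2/v$. Together these give $\Sigma\preceq(1+1/(\delta_0v))I$. The bound $\Sigma^{-1}\preceq(1+M^2\|B\|)I$ is immediate.

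Let $G=\Lambda\Sigma\Lambda$, which is the resolvent of $\Lambda^{-2}+B$ at $z=1/v$. Subordination \cite{Biane} says that, in normalized traces against a function of $\Lambda$, the resolvent may be replaced by $(\Lambda^{-2}-\omega_1)^{-1}$, and likewise for $B$ and $\omega_2$. Continuing from $-\infty$ to $z=1/v$, where $\omega_1=\omega_2=0$, gives the traces in \eqref{eq:good}, together with $\Tr G/N\to v$ and $\Tr GB/N\to1$. Moreover,
\[
\lim\frac1N\log\det(\Lambda^{-2}+B-z)=\E\log(\bar\sigma^{-2}-\omega_1)+\E\log(H^{-1}-\omega_2)+\log q .
\]
Indeed, both sides have derivative $-qz'(q)$ in $q$, and their difference vanishes as $q\to0$. At $q=v$ this gives $\det\Sigma^{-1}=e^{o(N)}v^N/\det H_N$.

Take as reference measure the product of the standard Gaussian law and Haar measure, and put $\zeta=\Lambda\xi$. The pair $(\xi,O)$ has density
\[
(1+o(1))\,(\det\Sigma)^{-1/2}\exp\big(-\tfrac12\zeta\T(B-v^{-1}I)\zeta\big).
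\]
A standard Gaussian $\xi$, together with a residual frame for $\zeta$, has density
\[
(\det H_N)^{-1/2}\big(\zeta\T B\zeta/|\zeta|^2\big)^{-N/2}.
\]
Under the first law $|\zeta|^2/N\to v$ and $\zeta\T B\zeta/N\to1$. So the ratio of the two densities is $e^{o(N)}$ on a $\cG$-invariant event of high probability. After conditioning on this event, the relative entropy between the two conditional laws of $O$ given $\xi$ is $o(N)$ on average. Both conditional laws are invariant under a reflection in $\cG$ that fixes $\xi$, so both give probability $1/2$ to each determinant. Apply Lemma~\ref{lem:transport} for each determinant.
\end{proof}

\subsection{Spreading a small subspace into a Gaussian law}

The Wishart samples will place $s$ near a subspace of small dimension. We shall turn this information into the law $\cN(0,\Sigma)$ using only rotations in $\cG$. The following lemma shows that it suffices to match covariances.

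\begin{lemma}\label{lem:stein}
Let $\Xi$ be a standard Gaussian vector of any dimension. Let $\Psi(\Xi)$ be an $N\times N$ matrix with $0\preceq\Psi\preceq C_2I$, which is $(C_2/\sqrt N)$-Lipschitz in the Frobenius norm. Given $\Xi$, let $\xi\sim\cN(0,\Psi+\varepsilon I)$. Then $W_2(\xi,\cN(0,\E\Psi+\varepsilon I))$ is bounded by a constant depending only on $C_2$ and $\varepsilon$.
\end{lemma}
\begin{proof}
The mutual information satisfies $I(\Xi;\xi)\le\frac N2\log(1+C_2/\varepsilon)$. Talagrand's inequality, applied to the law of $\Xi$ given $\xi$, yields
\[
\E\big\|\E[\Psi\mid\xi]-\E\Psi\big\|\F^2\le\frac{2C_2^2}{N}I(\Xi;\xi)\le C_2^2\log(1+C_2/\varepsilon).
\]
By Gaussian integration by parts, $\tau(\xi)=\E[\Psi\mid\xi]+\varepsilon I$ is a Stein kernel: $\E[\xi f(\xi)]=\E[\tau(\xi)\nabla f(\xi)]$. A centred law with Stein kernel $\tau$ is within $W_2$ distance $(\E\|\tau-I\|\F^2)^{1/2}$ of the standard Gaussian law \cite[Proposition 3.1]{LNP}. Apply this to $(\E\Psi+\varepsilon I)^{-1/2}\xi$.
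\end{proof}

\begin{lemma}\label{lem:iso}
For $0<c'<C'$ there is $c_0>0$ such that the following holds for every $K$ and every $\alpha\in(0,c_0/K]$. Let $k=\lfloor\alpha N\rfloor$. Suppose that $c'I\preceq\Theta\preceq C'I$ and $\Tr\Theta_{aa}=N/K+o(N)$. Then there are random matrices $\mathsf V_a\in\R^{N_a\times k}$ with orthonormal columns such that
\[
\big\|\big[\E\,\mathsf V_a\mathsf V_b\T\big]_{a,b}-\alpha K\,\Theta\big\|\to0 .
\]
They are functions of a standard Gaussian vector, and are $O(N^{-1/2})$-Lipschitz in the Frobenius norm on a set of probability $1-e^{-\Omega(N)}$.
\end{lemma}
\begin{proof}
We choose independent vectors $F^l\sim\cN(0,C_l)$, $l\le k$, with deterministic covariances defined recursively. Let $\Pi_l$ be the block-diagonal projection whose $a$th block projects onto the span of $F^1_a,\dots,F^{l-1}_a$. We require
\begin{equation}\label{eq:comp}
\E[(I-\Pi_l)C_l(I-\Pi_l)]=\Theta,\qquad\|C_l-\Theta\|\le c'/2 .
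\end{equation}

Suppose that this holds before step $l$, and let $F_a$ have columns $F_a^1,\dots,F_a^{l-1}$. For every unit vector $p$, the vector $F_ap$ is Gaussian with covariance between $c'/2$ and $2C'$. If $c_0$ is small, a net argument puts all singular values of $F_a$ between two constant multiples of $\sqrt{N_a}$, outside an event of probability $e^{-\Omega(N)}$. These constants depend only on $c',C'$. For a unit vector $p$ in cell $a$ we have $p\T\Pi_lp\le|F_a\T p|^2/s_{\min}(F_a)^2$. Hence $\|\E\Pi_l\|\le C''c_0$ for large $N$, with $C''$ depending only on $c',C'$.

On symmetric matrices with the operator norm, the linear map in \eqref{eq:comp} differs from the identity by at most $3\|\E\Pi_l\|$. For small $c_0$, a Neumann series therefore solves \eqref{eq:comp}.

Now let $F_a$ contain all $k$ columns, and let $F_a=\mathsf V_aR$ be its QR decomposition, with $R$ having positive diagonal. Consider a second matrix $F_a'=\mathsf V_a'R'$, and suppose that both have singular values at least $s_0$. Put $\Delta=\|F_a-F_a'\|\F/s_0$ and $T=R'R^{-1}$. Then
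\[
\|\mathsf V_a'T-\mathsf V_a\|\F\le\Delta,\qquad\|\mathsf V_aT^{-1}-\mathsf V_a'\|\F\le\Delta ,
\]
so $\|T\T-T^{-1}\|\F\le2\Delta$. As $T$ is triangular with positive diagonal, this gives $\|T-I\|\F\le2\Delta$ and $\|\mathsf V_a-\mathsf V_a'\|\F\le3\Delta$. This proves the Lipschitz claim.

It also shows that each $R_{ll}$ is $O(1)$-Lipschitz on the good set. Since $\E R_{ll}^2=\Tr\Theta_{aa}$, Gaussian concentration gives $R_{ll}^2=N/K+o(N)$, uniformly in $l$ and $a$. The $a$th block of $(I-\Pi_l)F^l$ is $R_{ll}$ times the $l$th column of $\mathsf V_a$. Summing \eqref{eq:comp} over $l$ proves the covariance claim.
\end{proof}

\subsection{From Wishart samples to a residual frame}

We now fix the parameters. With $c,C$ from Lemma~\ref{lem:cov} and $c\le1$, put $\varepsilon=c/2$. Let $\alpha=c_0/K$, where $c_0$ is sufficiently small in terms of $c,C$ only. Set
\begin{equation}\label{eq:param}
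1+\beta=\frac{\alpha\varepsilon}{1-\varepsilon+\alpha\varepsilon},\qquad\gamma=\frac1{1-\alpha/2}.
\end{equation}
If $\hat m_*>0$, Lemma~\ref{lem:cells} lets us choose $K$ so large that $\kappa<1+\alpha/2<\gamma$. This is the reason why the preceding constants had to be independent of $K$. If $\hat m_*=0$, then $\kappa=1<\gamma$.

\begin{proposition}\label{prop:wishart}
Let $k=\lfloor\alpha N\rfloor$. From the labels and $N-k$ samples of $\cN(0,I+\beta uu\T)$, one can generate $\widetilde O\approx O^{\rm res}$, where $O^{\rm res}$ is a residual frame for $r=\Lambda s$. The procedure takes polynomial time, given auxiliary random matrices whose law depends on the input only through the cell sizes.
\end{proposition}
\begin{proof}
\emph{Step 1: the kernel.} Let $F\in\R^{N\times k}$ be a uniformly random orthonormal basis of the orthogonal complement of the samples. Write the polar decompositions of its blocks as $F_a=U_aM_a^{1/2}$, and put $p_a=U_a\T s_a\in\R^k$.

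The range of $F$ is the image of a uniform subspace under $(I+\beta uu\T)^{-1/2}$. Its law is invariant under the stabilizer of $u$, and $|F\T u|^2$ is distributed as $\chi_k^2/(\chi_k^2+(1+\beta)\chi^2_{N-k})$, with independent chi-square variables. These two properties determine the law. By \eqref{eq:param}, it is also the conditional law of $F$ given the direction of $s'$ in the model
\[
F\text{ uniform},\qquad s'\sim\cN\big(0,\varepsilon I+(1-\varepsilon)\alpha^{-1}FF\T\big).
\]

In that model $|s'_a|^2/N\to1/K$, and $\|KM_a-I\|=O(\sqrt{c_0})$ with an absolute constant. By asymptotic freeness, $K\Tr(M_a^{1/2}M_b^{1/2})/k$ has a deterministic limit $q_{ab}$. We have $q_{aa}=1$. For $a\ne b$, symmetry gives $q_{ab}=q$, where $1-O(c_0)\le q\le1$. (If $K=1$, put $q=1$.) Concentration of Gaussian quadratic forms now gives
\begin{equation}\label{eq:gram}
\frac{p_a\T p_b}{k}\to\varepsilon\delta_{ab}+\frac{1-\varepsilon}{\alpha K}\,q_{ab}
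\end{equation}
with $s'$ in place of $s$. An element of $\cG$, followed by a plane rotation through a vanishing angle, takes the direction of $s'$ to $u$. The first leaves the $p_a$ unchanged, and the second changes them by $o(\sqrt N)$. So \eqref{eq:gram} holds for our fixed $s$.

\emph{Step 2: the construction.} Independently draw $O$ as in Lemma~\ref{lem:cov}, conditioned on \eqref{eq:good}. Define $\Theta$ by
\[
(1-\varepsilon)\,q_{ab}\,\Theta_{ab}=(\Sigma-\varepsilon I)_{ab}.
\]
Thus $(1-\varepsilon)\Theta$ is $q^{-1}(\Sigma-\varepsilon I)$ minus $(q^{-1}-1)$ times the block-diagonal part of $\Sigma-\varepsilon I$. For small $c_0$, it satisfies the assumptions of Lemma~\ref{lem:iso} with $c'=c/4$ and $C'=4C$. Given $O$, draw the $\mathsf V_a$ from that lemma. Draw $T\in\cG$ uniformly subject to $T_a\mathsf V_a=U_a$ for all $a$, and output
\[
\widetilde O=TO .
\]

\emph{Step 3: the law of $s^\circ=T\T s$.} Condition on $(O,\mathsf V)$. The block $s_a^\circ$ is $\mathsf V_ap_a$ plus a vector with uniform direction orthogonal to the range of $\mathsf V_a$. By \eqref{eq:gram}, the latter has squared norm $\varepsilon(N_a-k)+o(N)$. The law of $(p_1,\dots,p_K)$ is invariant under simultaneous rotations of $\R^k$. This tuple can therefore be coupled, within $o(\sqrt N)$, to a centred Gaussian tuple with i.i.d.\ rows and covariance \eqref{eq:gram}. Hence $s^\circ$ is within $o(\sqrt N)$ of a vector with conditional law $\cN(0,\Psi+\varepsilon I)$, where
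\[
\Psi_{ab}=\frac{1-\varepsilon}{\alpha K}\,q_{ab}\,\mathsf V_a\mathsf V_b\T .
\]

Now condition only on $O$. Extend $\Psi$ from the good set of Lemma~\ref{lem:iso} by Kirszbraun's theorem, and project onto a convex set $\{0\preceq\Psi\preceq C_2I\}$ that contains its original values. This changes $\Psi$ with exponentially small probability, and Lemma~\ref{lem:stein} applies. By Lemma~\ref{lem:iso}, $\|\E\Psi+\varepsilon I-\Sigma\|\to0$. We conclude that $s^\circ\approx\xi$, where $\xi\sim\cN(0,\Sigma)$ given $O$.

\emph{Step 4: returning to $s$.} Lemma~\ref{lem:cov} gives $O'\approx O$, a residual frame for $\Lambda\xi$ given $\xi$. We construct $(\xi,O')$ from $(s^\circ,O)$ and fresh randomness. Given $O$, the law of $T$ is invariant under left multiplication by the stabilizer of $s$ in $\cG$. So, given $(s^\circ,O,\xi,O')$, the matrix $T$ is uniform subject to $Ts^\circ=s$.

By Lemma~\ref{lem:move} there is $R\in\cG$, with $R\approx I$, that sends the direction of each $\xi_a$ to that of $s_a^\circ$. Then $TR$ is uniform among the elements of $\cG$ that send the direction of each $\xi_a$ to that of $s_a$. This law depends on $\xi$ only. Hence, given $\xi$, the matrix $TRO'$ is a residual frame for $\Lambda TR\xi$. Finally, $TRO'\approx\widetilde O$ and $\Lambda TR\xi\approx r$. A last application of Lemma~\ref{lem:move} completes the proof.
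\end{proof}

\section{From an estimator to a test}\label{sec:test}

\subsection{The reduction}

The estimator $\widehat M$ need not be continuous, so we cannot simply run it on an approximate frame. We perturb the frame at random many times and check the answers on fresh samples. Let $\cK(O,\cdot)$ be the law of the orthogonal polar factor of $O+\epsilon G$, where $G$ has i.i.d.\ $\cN(0,1/N)$ entries and $\epsilon=\epsilon_N\to0$ slowly. We may assume that $\widehat M$ is symmetric. Put $c_\delta=\delta^2/(500M^2)$.

\begin{algorithm}[Test for the Wishart problem \eqref{eq:prior}, \eqref{eq:param}]
The spectrum $y$ and the sign $\iota$ are advice, chosen below. The labels play the role of $h_*$, and $\mu_*=\eta_{\hat m_*}(h_*)$.
\begin{enumerate}
\item From the first $N-k$ samples, form $\widetilde O$ by Proposition~\ref{prop:wishart} and then $\widehat O$ by Proposition~\ref{prop:residual}. Draw $T$ conditionally on $\det\widehat O=\iota$.
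\item Repeat the following $\lceil e^{\sqrt\epsilon N}\rceil$ times. Draw $O_2\sim\cK^2(\widehat O,\cdot)$ and compute $\Delta=(\widehat M(O_2\diag(y)O_2\T)-\mu_*\mu_*\T)/N$. For each vector $p$ of an orthonormal eigenbasis of $\Delta$, add $\Lambda p/|\Lambda p|$ to a list.
\item Declare that a spike is present if the remaining samples have empirical second moment at most $1-|\beta|c_\delta/2$ along some vector of the list.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Result~\ref{res:main}(a)]
The running time is $e^{o(N)}$. Under the null hypothesis, the list has $e^{o(N)}$ elements and is independent of the remaining $\alpha N/2+O(1)$ samples. A chi-square tail bound shows that a false alarm has probability $e^{-\Omega(N)}$, whatever the advice.

\emph{Choice of the advice.} Work in the model \eqref{eq:model}. Given $(x,y)$, let $\mathcal A$ be the set of $O$ that satisfy \eqref{eq:smooth} and on which the estimator meets the bound in \eqref{eq:beat} with probability at least $\delta/2$. Then $\mathbb P(O\in\mathcal A)\ge\delta/2-o(1)$. Define
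\[
\mathcal B=\{O_1:\cK(O_1,\mathcal A)\ge e^{-7C_1\epsilon N}\}.
\]
The polar factor of $I+\epsilon G$ has the same law as its transpose, so $\cK$ is reversible for Haar measure. If $O_1\sim\cK(O,\cdot)$, then $\|O_1-O\|\le2\epsilon\|G\|\le6\epsilon$ with high probability. By \eqref{eq:smooth} and reversibility,
\[
\mathbb P\big(O\in\mathcal A,\ \|O_1-O\|\le6\epsilon,\ O_1\notin\mathcal B\ \big|\ x,y\big)\le e^{6C_1\epsilon N}\int_{\mathcal B^c}L(O_1)\,\cK(O_1,\mathcal A)\,dO_1\le e^{-C_1\epsilon N}.
\]
So the event $\mathcal S_N=\{\cK(O,\mathcal B)\ge1/2\}$ has probability at least $\delta/2-o(1)$. Let $y$ and $\iota$ be given by Lemma~\ref{lem:ideal}. We argue for a fixed small $\epsilon$; a diagonal argument then lets $\epsilon$ tend to zero.

\emph{Some repetition succeeds.} Under the alternative, define $x=\mu_*+\Lambda s$. By \eqref{eq:prior}, the vector $x$ is i.i.d.\ from $P_X$ and $h_*$ is its Gaussian observation. Before the conditioning in step 1, $\det\widehat O$ is a uniform sign independent of the input, because $\det T$ is. The conditioning therefore leaves the law of the input unchanged.

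By Propositions~\ref{prop:wishart} and \ref{prop:residual} and Lemma~\ref{lem:ideal}, there are $x'\approx x$ and $O'\approx\widehat O$ with $(x',y,O')\in\mathcal S_N$. In particular, $\|O'-\widehat O\|\F\le\epsilon^2$ with high probability. The likelihood ratio between the laws of $O'+\epsilon G$ and $\widehat O+\epsilon G$ then has second moment at most $e^{\epsilon^2N}$. For the sets $\mathcal A,\mathcal B$ attached to $(x',y)$, Cauchy--Schwarz gives
\[
\cK(\widehat O,\mathcal B)\ge\tfrac14e^{-\epsilon^2N},\qquad\cK^2(\widehat O,\mathcal A)\ge\tfrac14e^{-(\epsilon^2+7C_1\epsilon)N}.
\]
Hence, with high probability, some repetition estimates $x'x'^{\intercal}$ with error at most $1-m_*^2-\delta$. It estimates $xx\T$ with error at most $1-m_*^2-\delta/2$.

\emph{The list correlates with the spike.} We have $N^{-2}\|xx\T-\mu_*\mu_*\T\|\F^2\to1-m_*^2$. For the successful repetition, the triangle inequality gives $\|\Delta\|\F\le2+o(1)$, and expanding the square gives
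\[
\frac1N\,r\T\Delta(x+\mu_*)\ge\frac\delta4-o(1).
\]
Thus $|\Delta r|\ge\delta\sqrt N/9$. Some eigenvector $p$ then satisfies $(p\T r)^2\ge|\Delta r|^2/\|\Delta\|\F^2\ge\delta^2N/400$. Since $r=\Lambda s$ and $\|\Lambda\|\le M$, the corresponding vector of the list has squared overlap at least $c_\delta$ with $u$. The remaining samples have variance at most $1-|\beta|c_\delta$ in this direction, so step 3 detects the spike with high probability.

Finally, there are at most $(N+1)^K$ possible lists of cell sizes. By averaging, one value of the auxiliary matrices of Proposition~\ref{prop:wishart} can be stored as advice for each list, without loss of power. If $\E X=0$ and $\theta=0$, then \eqref{eq:SE} gives $\hat m_*=0$ and $v=1$, so $S=X$.
\end{proof}

\subsection{Attaining the bound}

\begin{proof}[Proof of Result~\ref{res:main}(c)]
Start from $h_0=0$. Compute $\mu_t,e_t,\nu_t,f_{t+1}$ by \eqref{eq:messages}, but with $k_t=O\T e_t$ and $h_{t+1}=Of_{t+1}$. All these maps are Lipschitz. By Lemma~\ref{lem:SE}, the error of $\mu_t\mu_t\T$ converges in probability to $1-(1-v_t)^2$ whenever $O\approx O^\circ$ for an ideal frame $O^\circ$. Applying Lemma~\ref{lem:ideal} to the event of a fixed deviation shows that the same limit holds in \eqref{eq:model}. The error is bounded, so its mean converges too. As $t\to\infty$, the limit tends to $1-m_*^2$.

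It remains to orient the outlier eigenvectors without knowing $x$. If $\E X\ne0$, then $b_0>0$, and the correct orientations are those with $(O\T e_0)_i>0$. If $\E X=0$ and $j=1$, reversing the eigenvector changes $h_1$ into $-h_1$. For a symmetric prior this changes only the sign of $\mu_t$. For an asymmetric prior, the empirical law of $h_1$ identifies the correct sign.
\end{proof}

\subsection{Linear regression}

\begin{proof}[Proof of Result~\ref{res:lin}]
Write $A=A_0O\T$, where $A_0\T A_0=\diag(d_i)$ and $O$ is Haar distributed and independent of $A_0$. The pair $y=(A_0,Ax+z)$ now plays the role of the spectrum. Put $\varphi_i=1+d_i$ and $\bar w=\diag(\varphi_i)^{-1}A_0\T(Ax+z)$. Then $|\bar w|^2/N\to\E[D/(1+D)]=1-\E[1/\varphi(D)]$. Call $y$ typical when this limit and the assumed spectral limits hold up to vanishing errors.

In Lemma~\ref{lem:ideal}, define $Q$ by drawing $w\sim\cN(0,I)$ independently of $x$, with response $A_0w+z$. Under $Q$, the law of $w$ given $y$ is exactly $\cN(\bar w,\diag(\varphi_i)^{-1})$. Under $P$ we have $w\approx O\T x$, so
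\[
\log\frac{dP}{dQ}=\tfrac12|A_0(O\T x-w)+z|^2-\tfrac12|z|^2=o(N)
\]
in probability, and the lemma follows as before. Property \eqref{eq:smooth} is immediate from the Gaussian likelihood. The two propositions are unchanged.

In step 2, run the estimator on the design $A_0O_2\T$ and the stored response, and list the direction of $\Lambda(\hat x-\mu_*)$. An error of at most $v-\delta/2$ forces $r\T(\hat x-\mu_*)\ge(\delta/4-o(1))N$ and $|\hat x-\mu_*|\le(2+o(1))\sqrt N$. This gives the required overlap. Attainment is proved as in part (c), and no orientations have to be found.
\end{proof}

\section*{Appendix: Low-degree evidence for Hypothesis W}

Let $\beta^2\kappa<\gamma$. We show that the likelihood ratio, projected on polynomials of degree at most $D_0=c_3N$ in the samples, has bounded norm for some $c_3>0$. The coefficients of the polynomials may depend arbitrarily on the labels.

Fix a small $\delta>0$. Replace $u$ by $s/\max\{|s|,\sqrt{(1-\delta)N}\}$, which changes the model with exponentially small probability. Condition on labels satisfying $N^{-1}\sum_i\E[s_i^2\mid h_i]^2\le(1+\delta)\kappa$, an event of high probability. By the formula of \cite{BKW}, the squared norm equals
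\[
\sum_{d\le D_0/2}\frac{(n/2)(n/2+1)\cdots(n/2+d-1)}{d!}\,\beta^{2d}\,\E(u\T u')^{2d},
\]
where $u'$ is a conditionally independent copy of $u$.

The variable $s\T s'$ is a sum of bounded, independent, centred terms. Hence $\E e^{ts\T s'}\le e^{\kappa_1Nt^2/2}$ for $|t|\le t_0$, where $\kappa_1=(1+\delta)^2\kappa$ and $t_0>0$ does not depend on $N$. For small $c_3$ we may take $t^2=2d/(\kappa_1N)$, which gives $\E(s\T s')^{2d}\le2(2d\kappa_1N/e)^d$. Since $d!\ge(d/e)^d$, the $d$th term is at most
\[
2\Big(\frac{\beta^2\kappa_1(n+D_0)}{(1-\delta)^2N}\Big)^d .
\]
For small $\delta$ and $c_3$, this is a convergent geometric series. The bound is evidence for Hypothesis W and is not used in the proofs above.

\end{document}
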